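# THE LEAST UNIFORM ERROR OF DIFFERENCE QUOTIENTS FROM RANDOMLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetimes $X_i$ with density $f$ are censored on the right by independent variables with continuous distribution function $G$, and $\hat F$ is the Kaplan–Meier estimator from $n$ observations. Put

$$e_n(x)=\inf_{s\le x\le t,\ s<t}\left|\frac{\hat F(t)-\hat F(s)}{t-s}-f(x)\right|.$$

No rule for choosing a window that contains $x$, even a rule that knows $f$, has a smaller error. Let $J$ be a compact interval lying before the end $T$ of the observable range. Assume that $f$ is positive and $C^2$ near $J$, and that its critical points in $J$ are interior and nondegenerate. Call a mode $z\in J$ dominant if $f(z)$ exceeds the mean density of $\min(X_1,T)$ over every interval containing $z$.

We show that, outside an event of probability $O(1/\log n)$, $f(x)$ is exactly equal to such a quotient at every $x\in J$. If there is a dominant mode, the order $1/\log n$ is exact, and

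$$\limsup_{n\to\infty}\Big(\frac{n}{\log\log n}\Big)^{2/5}\sup_{x\in J}e_n(x)=\max_{z\ \rm dominant}\left(\frac{225\,f(z)^2|f''(z)|}{128\,(1-G(z))^2}\right)^{1/5}\quad\text{a.s.}$$

## §1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$ and density $f$. Let $Y_1,Y_2,\dots$ be independent of them and i.i.d. with continuous distribution function $G=1-\bar G$. Complete data ($G\equiv0$) are allowed. The observations are $Z_i=\min(X_i,Y_i)$ and $\delta_i=1\{X_i\le Y_i\}$, and $T=\inf\{x:(1-F(x))\bar G(x)=0\}\le\infty$. The Kaplan–Meier estimator [1] is given by

$$1-\hat F(x)=\prod_{Z_{(i)}\le x}\Big(1-\frac1{n-i+1}\Big)^{\delta_{(i)}}\quad(x<Z_{(n)}),\qquad \hat F(x)=1\quad(x\ge Z_{(n)}).$$

Zheng [2] estimated $f(x)$ by the quotient

$$D_n(s,t)=\frac{\hat F(t)-\hat F(s)}{t-s}\tag{1}$$

with $s=x-h_n/2$ and $t=x+h_n/2$. For densities with bounded second derivative he obtained the almost sure uniform rate $(\log n/n)^{2/5}$. Nearest-neighbour estimates and histograms with data-dependent cells also have the form (1), with other windows. We ask how small the uniform error of (1) can be when the window is only required to contain $x$. That is, we study

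$$e_n(x)=\inf\{|D_n(s,t)-f(x)|:\ s\le x\le t,\ s<t\}.\tag{2}$$

The following assumption is made throughout.

**(A)** $J$ is a compact interval in $(-\infty,T)$, and $f$ is positive and twice continuously differentiable near $J$. Every zero of $f'$ in $J$ is interior to $J$ and has $f''\ne0$.

We use one letter for a distribution function and its measure, and $I$ denotes a compact interval of length $|I|>0$. Let $\tilde F$ be the law of $\min(X_1,T)$. A *mode* is a local maximum of $f$ in $J$. A mode $z$ is *dominant* if

$$\tilde F(I)<f(z)|I|\quad\text{for all } I\ni z .$$

For example, if $F(T)=1$, a global maximum of $f$ lying in $J$ is dominant.

In §2 we prove that (1) reproduces $f$ exactly on all of $J$ with probability $1-O(1/\log n)$, and that this order is exact when there is a dominant mode. The reason is that a failure is a point of decrease of a random walk. Brownian motion has no such points [3], and random walks have them with logarithmically small probability [4]. In §3 we prove that, given a dominant mode, failures nevertheless recur. The best almost sure rate is then $(\log\log n/n)^{2/5}$, and we find its constant.

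Positive constants are written $c,C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. It then holds a.s. for all large $n$. Put $\epsilon_n=n^{-1/2}\log n$. Two known results will be used.

**Lemma 1.**$^{[5]}$ *There is an absolute constant $C_0$ such that, for $y>0$,*

$$P\Big\{\sqrt n\sup_{x<Z_{(n)}}\bar G(x)|\hat F(x)-F(x)|>y\Big\}\le2.5\exp(-2y^2+C_0y).$$

**Lemma 2.**$^{[6],[7]}$ *A unit Poisson process $N$ and a Wiener process $W$ can be constructed together so that, for $S\ge2$ and $y>0$,*

$$P\Big\{\sup_{s\le S}|N(s)-s-W(s)|>C\log S+y\Big\}\le Ce^{-cy}.$$

## §2. Exact Reproduction of $f(x)$

Windows that vary with $x$ have been studied mainly for symmetric kernels and complete data. Terrell and Scott [8] found them of little use in one dimension. Sain and Scott [9] studied bandwidths that remove the bias where $f$ is convex. Devroye and Lugosi [10] proved that no data-based rule matches the best location-dependent bandwidth for all densities. Giné and Sang [11] obtained faster uniform rates under four derivatives by attaching a bandwidth to each observation, but their estimator is not a difference quotient. We know of no earlier result on (2).

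Our starting point is the uncentred Hardy–Littlewood maximal function

$$M_n(x)=\sup_{I\ni x}\hat F(I)/|I|.$$

**Lemma 3.** *If $f(x)>0$, then $e_n(x)=(f(x)-M_n(x))_+$. If moreover $M_n(x)>f(x)$, some window containing $x$ gives $D_n(s,t)=f(x)$.*

*Proof.* The supremum of the quotients in (2) is $M_n(x)$. Suppose $D_n(s,t)>f(x)$. The function $u\mapsto\hat F(u)-\hat F(s)-f(x)(u-s)$ is positive at $t$, tends to $-\infty$, and has only upward jumps. It therefore vanishes at some $u>t$. ∎

**Remark.** A probability density $\phi$ that is unimodal about $x$ is a mixture of uniform densities on intervals containing $x$. Hence

$$\int\phi\,d\hat F\le M_n(x).\tag{3}$$

So our lower bounds also apply to every estimate of this form, however $\phi$ is chosen.

Fix a compact interval $J_1\subset(-\infty,T)$ that contains $J$ in its interior and on which $f$ is positive and $C^2$. Let $\Pi$ be a unit Poisson process independent of the data. Define measures on $J_1$ by

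$$\nu_n(I)=\frac1n\sum_{i\le n}\frac{\delta_i1\{Z_i\in I\}}{\bar G(Z_i)},\qquad \mu_t=\frac{\Pi(t)}t\,\nu_{\Pi(t)}.$$

Both have mean $F$. The uncensored $Z_i$, marked with the arrival times of $\Pi$, form a Poisson process in space and time with intensity $f\bar G$.

**Lemma 4.** *The following hold w.o.p.*

(i) *$\sup_{x\le x_1}|\hat F(x)-F(x)|\le C\epsilon_n$, for any fixed $x_1<T$.*

(ii) *$(1-C\epsilon_n)\nu_n\le\hat F\le(1+C\epsilon_n)\nu_n$ as measures on $J_1$.*

(iii) *$(1-C\epsilon_n)\mu_{n(1-\epsilon_n)}\le\hat F\le(1+C\epsilon_n)\mu_{n(1+\epsilon_n)}$ as measures on $J_1$.*

(iv) *$|\hat F(I)-F(I)|\le C\epsilon_n(|I|+n^{-1/2})^{1/2}$ for all $I\subset J_1$. The same bound holds for all $\mu_t$, $n\le t\le2n$, in place of $\hat F$.*

*Proof.* W.o.p. $Z_{(n)}$ exceeds any fixed $x_1<T$, so (i) follows from Lemma 1.

Let $\hat G$ be the Kaplan–Meier estimator of $G$. Since $(1-\hat F)(1-\hat G)=(n-i+1)/n$ just before $Z_{(i)}$, the jump of $\hat F$ at $Z_{(i)}$, $i<n$, is $\delta_{(i)}/\{n(1-\hat G(Z_{(i)}-))\}$. Lemma 1 with the roles of $F$ and $G$ exchanged gives (ii).

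W.o.p. $\Pi(n(1-\epsilon_n))\le n\le\Pi(n(1+\epsilon_n))$, which gives (iii).

Bernstein's inequality gives the bound in (iv) for $\nu_n$, simultaneously for intervals with endpoints in $n^{-1}\mathbb Z$. Monotonicity extends it to all intervals. It passes to $\hat F$ by (ii). It passes to $\mu_t$ by a union bound over the values of $\Pi(t)$, because w.o.p. $|\Pi(t)/t-1|\le\epsilon_n$ on $[n,2n]$. ∎

There are finitely many modes. By Taylor's formula we can fix $\beta>0$ such that the following holds for each mode $z$. The interval $[z-4\beta,z+4\beta]$ lies in $J$, the density is unimodal on it, and

$$F(I)/|I|\le f(z)-c|I|^2\qquad(I\subset[z-4\beta,z+4\beta]),\tag{4}$$

$$\frac{F[z-u,z+u]}{2u}\ge f(x)+cu^2\qquad(2u/3\le|x-z|\le u\le4\beta).\tag{5}$$

For (5), note that $\frac12(\frac23)^2>\frac16$.

**Lemma 5.** (a) *W.o.p. $M_n(x)>f(x)$ for all $x\in J$ at distance at least $\beta$ from the modes.*

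(b) *If the mode $z$ is not dominant, then w.o.p. $\sup_{|x-z|\le\beta}e_n(x)\le C\epsilon_n$.*

(c) *If $z$ is dominant, there is $\kappa>0$ such that w.o.p. $\hat F(I)\le(f(z)-\kappa)|I|$ for all $I$ with $|I|\ge\beta$ and ${\rm dist}(z,I)\le\kappa$.*

*Proof.* (a) By (A), a point $x\in J$ that is not a mode is interior to some $I\subset J_1$ with $F(I)>f(x)|I|$. This inequality persists near $x$. Use compactness and Lemma 4(i).

(b) Take $I\ni z$ with $\tilde F(I)\ge f(z)|I|$, and let $I_x$ be the convex hull of $I\cup\{x\}$. Since $f\ge f(x)$ between $x$ and $z$, we have $\tilde F(I_x)\ge f(x)|I_x|$. Also $\hat F(I_x)\ge\tilde F(I_x)-C\epsilon_n$ w.o.p., by Lemma 4(i) and because $\hat F=\tilde F=1$ on $[T,\infty)$. Apply Lemma 3.

(c) For some $\kappa>0$, the inequality holds for every distribution within Lévy distance $\kappa$ of $\tilde F$. Otherwise there would be $F_j\to\tilde F$ weakly and intervals $I_j$ with $|I_j|\ge\beta$, ${\rm dist}(z,I_j)\to0$ and $F_j(I_j)\ge(f(z)-1/j)|I_j|$. These intervals are bounded, and a limit $I\ni z$ would satisfy $\tilde F(I)\ge f(z)|I|$. This contradicts dominance. By Lemma 4(i), $\hat F$ is within that distance w.o.p. ∎

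We next study the local model. Call a Poisson process on the line *regular* if its intensity $\lambda$ has values in $[1/\Lambda,\Lambda]$ and each point $v$ carries a weight $w(v)$, where $w$ is continuous and nondecreasing with values in $[1,\Lambda]$. Put

$$\xi(I)=\sum_{\text{points }v\in I}w(v)-\int_Iw\lambda .$$

The two *arms* at $x$ are the martingales $v\mapsto\xi[x,x+v]$ and $v\mapsto\xi[x-v,x]$, $v\ge0$. We have

$$c\theta^2|I|\le\log Ee^{\theta\xi(I)}\le C\theta^2|I|\qquad(|\theta|\le1).\tag{6}$$

To *tilt by $\theta\in(0,1]$ on an interval $B$* is to pass to the law $dP'=e^{-\theta\xi(B)}dP/Ee^{-\theta\xi(B)}$. This multiplies the intensity on $B$ by $e^{-\theta w}$. The process remains regular, with a larger $\Lambda$, and its centred sum $\xi'$ satisfies

$$c\theta|I|\le\xi'(I)-\xi(I)\le C\theta|I|\qquad(I\subset B).\tag{7}$$

In Lemmas 6–8, $\gamma>0$ is small and $L=\gamma^{-2}$. Constants depend only on $\Lambda$ and on the parameters $K,\eta$ where these appear. For $K\ge1$ put

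$$\chi_K(v)=-K\gamma v\quad(v\le KL),\qquad\chi_K(v)=\gamma v\quad(v>KL).$$

**Lemma 6.** *Every arm $\zeta$ satisfies:*

(a) *$P\{\zeta(v)\le\gamma v\text{ for all }v\}\le C\gamma$ and $P\{\zeta(v)\le\gamma^{-1}+\gamma v\text{ for all }v\}\ge c$;*

(b) *$cd^{-1/2}\le P\{\zeta\le0\text{ on }[0,d]\}\le Cd^{-1/2}$ for $d\ge1$;*

(c) *$P\{\zeta(v)\le\chi_K(v)\text{ for all }v\}\ge c_K\gamma$.*

*Proof.* (a) By (6), $\exp\{\theta(\zeta(v)-\gamma v)\}$ is a submartingale for $\theta=C\gamma$ and a supermartingale for $\theta=c\gamma$. Stop the submartingale when $\zeta(v)$ first exceeds $\gamma v$. It is then bounded by $e^{\theta\Lambda}$, and it tends to $0$ if it is never stopped. So it is stopped with probability at least $e^{-\theta\Lambda}$, which gives the first bound. The second is the maximal inequality for the supermartingale.

(b) For the upper bound we may take $d$ large. Put $\gamma=d^{-1/2}$. By (a), with probability at least $c$ and independently of the past, $\zeta(d+v)-\zeta(d)\le\gamma(d+v)$ for all $v$. Together with $\zeta\le0$ on $[0,d]$, this implies the first event in (a). The upper bound follows.

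Let $\tau$ be the first time that $\zeta>0$. Optional stopping gives

$$E[-\zeta(d);\tau>d]=E[\zeta(\tau);\tau\le d]\in[c,\Lambda].\tag{8}$$

The lower bound here holds because a first jump before time $1/(2\Lambda^2)$ makes $\zeta(\tau)\ge1/2$. By the upper bound just proved, $E\zeta(d\wedge\tau)^2\le CE(d\wedge\tau)\le C\sqrt d$. The Cauchy–Schwarz inequality applied to (8) gives $P(\tau>d)\ge cd^{-1/2}$.

(c) Put $d=KL$, and tilt by $\theta=C_K\gamma$ on the first $d$ units of the arm. By (7), for large $C_K$ the event $A=\{\zeta'\le0\text{ on }[0,d]\}$ implies $\zeta\le\chi_K$ on $[0,d]$. By (b), $P'(A)\ge cd^{-1/2}$. By (7) and (8),

$$E'[-\theta\zeta(d)\mid A]\le C\theta\sqrt d+C\theta^2d\le C_K'.$$

Jensen's inequality gives $P(A)\ge E'[e^{\theta\zeta(d)};A]\ge c_K\gamma$. Beyond $d$, use the second bound in (a). ∎

Let $E_x$ be the event that both arms at $x$ stay below $\chi_K$. The next lemma adapts Peres's theorem [4] to our processes, and the decomposition at the first point is his argument.

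**Lemma 7.** (a) *With probability at most $C/\log L$ there is $x\in[0,L]$ such that $\xi(I)\le\gamma|I|$ for all $I\ni x$ with $|I|\le2L$.*

(b) *With probability at least $c_K/\log L$, the event $E_x$ occurs for some $x\in[0,L]$.*

*Proof.* (a) Let $\mathcal D_\gamma$ be the set of $x$ such that $\xi(I)\le\gamma|I|$ for all $I\ni x$. Equivalently, both arms at $x$ stay below $\gamma v$.

By Lemma 6(a), with probability at least $c$ and independently of the points in $[-L,2L]$, the outward arms at $-L$ and $2L$ stay below $\gamma L+\gamma v$. In that case any $x$ as in the statement belongs to $\mathcal D_{2\gamma}$.

Further, $\mathcal D_{2\gamma}$ lies in the interior of $\mathcal D=\mathcal D_{3\gamma}$. Indeed, $x\in\mathcal D_{2\gamma}$ is at a positive distance $\rho$ from the Poisson points. Let $|y-x|\le\varepsilon<\rho/2$ and $I\ni y$. If $I$ contains no point, then $\xi(I)\le0$. Otherwise $|I|\ge\rho/2$, and

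$$\xi(I)\le2\gamma(|I|+\varepsilon)+\Lambda^2\varepsilon\le3\gamma|I|$$

for small $\varepsilon$. It therefore suffices to bound, uniformly in $j$, the probability that $\mathcal D$ meets the grid $2^{-j}\mathbb Z\cap[0,L]$.

Let $\mathcal L_x$ and $\mathcal R_x$ be the events that the left and the right arm at $x$ stay below $3\gamma v$. By Lemma 6, each has probability between $c\gamma$ and $C\gamma$. Let $H_x$ be the event that $x$ is the first grid point in $\mathcal D$. On $\mathcal R_x$, whether an earlier point lies in $\mathcal D$ is decided by the process to the left of $x$. Hence $H_x=\mathcal L_x'\cap\mathcal R_x$, where $\mathcal L'_x\subset\mathcal L_x$ depends only on the points to the left of $x$.

For $y=x+d$, $1\le d\le L$, let

$$\mathcal M=\{\xi[x,v]\le0\text{ and }\xi[v,y]\le0\text{ for all }v\in[x,y]\}.$$

This is the intersection of two decreasing events. Such events are positively correlated for a Poisson process (Harris's inequality, [12, Theorem 20.4]), so Lemma 6(b) gives $P(\mathcal M)\ge c/d$. The independent events $\mathcal L'_x,\mathcal M,\mathcal R_y$ together imply $H_x$ and $y\in\mathcal D$. Therefore

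$$P(H_x,\ y\in\mathcal D)\ge P(\mathcal L_x')\,\frac cd\,c\gamma\ge\frac cdP(H_x).$$

Integrating over $d$ and summing over $x$, we obtain

$$c\log L\sum_xP(H_x)\le E|\mathcal D\cap[0,2L]|\le CL\gamma^2=C.$$

(b) By Lemma 6(c), $P(E_x)\ge c_K/L$. Let $x<y=x+d$ lie in $[0,L]$. Apply Lemma 6(b) to the two outward arms up to length $L$ and, if $d\ge2$, to the two inward arms up to length $d/2$. These arms use disjoint intervals, so

$$P(E_x\cap E_y)\le\frac C{L(1+d)}.\tag{9}$$

Thus $V=\int_0^L1_{E_x}dx$ has $EV\ge c_K$ and $EV^2\le C\log L$. Finally, $P(V>0)\ge(EV)^2/EV^2$. ∎

To apply these lemmas near a mode $z$, for large $m$ put

$$\gamma=m^{-2/5},\qquad L=m^{4/5},\qquad\ell=L/m=m^{-1/5},$$

so that $\ell^2=\gamma$. The map $y\mapsto m(y-z)$ sends the atoms of $\mu_m$ to a Poisson process with intensity $f\bar G$ and weights $1/\bar G$, both read in the new coordinate. Extend it beyond the image of $J_1$ by independent points, with $\lambda$ and $w$ constant on each side. The result is regular, with $\Lambda$ independent of $m$. If $I^*$ is the image of $I\subset J_1$, then

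$$\frac{\xi(I^*)}{|I^*|}=\frac{\mu_m(I)-F(I)}{|I|}.\tag{10}$$

**Theorem 1.** *Assume (A). Let $B_n$ be the event that, for some $x\in J$, no window containing $x$ gives $D_n(s,t)=f(x)$. Then*

$$P(B_n)\le C/\log n .$$

*If there is a dominant mode, then for each $a\ge0$ and all large $n$,*

$$P\Big\{\sup_{x\in J}e_n(x)>an^{-2/5}\Big\}\ge c_a/\log n ,$$

*and in particular $P(B_n)$ is of exact order $1/\log n$.*

*Proof.* By Lemmas 3 and 5(a), for the upper bound it suffices to consider the event that $M_n(x)\le f(x)$ for some $x$ within $\beta$ of a given mode $z$. Take $m=n(1-\epsilon_n)$, and note that $\epsilon_n=o(\gamma)$.

For $1\le k\le\beta/\ell+1$ put $U_k=[z-(k+1)\ell,z+(k+1)\ell]$. Let $A_k$ be the event that some $x$ with $(k-1)\ell\le|x-z|\le k\ell$ satisfies

$$\mu_m(I)\le(f(x)+\gamma)|I|\quad\text{whenever }x\in I\subset U_k.$$

By Lemma 4(iii), it is enough to bound $\sum_kP(A_k)$.

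On $A_k$, take $I=U_k$. From (10), from $m\ell\gamma^2=1$, and from (5) when $k\ge5$, we get $\gamma\xi(U_k^*)\le C-ck^3$. Tilt by $\gamma$ on $U_k^*$. By (6),

$$P(A_k)\le e^{C-ck^3}E\big[e^{-\gamma\xi(U_k^*)};A_k\big]\le e^{Ck-ck^3}P'(A_k).$$

On $U_k$ we have $f\ge f(x)-Ck^2\gamma$. So by (7), on $A_k$ we have $\xi'(I^*)\le\gamma_k|I^*|$ whenever $x\in I\subset U_k$, where $\gamma_k=Ck^2\gamma\ge2\gamma$.

For $k\le\log n$, cover the possible images of $x$ by $Ck^4$ intervals of length $\gamma_k^{-2}$, and apply Lemma 7(a) with $\gamma_k$. This gives $P'(A_k)\le Ck^4/\log n$. For $k>\log n$ the same bound is trivial. Summation over $k$ proves the upper bound.

For the lower bound, let $z$ be dominant and $m=n(1+\epsilon_n)$. By Lemma 7(b), with probability at least $c_K/\log n$ the event $E_{m(x-z)}$ occurs for some $x\in[z,z+\ell]$. This $x$ is not an atom of $\mu_m$. By (4) and (10), every $I$ with endpoint $x$ and $|I|\le\beta$ satisfies

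$$\frac{\mu_m(I)}{|I|}\le\begin{cases}f(z)-K\gamma,&|I|\le K\ell,\\ f(z)-cK^2\gamma+\gamma,&|I|>K\ell.\end{cases}$$

Also $f(x)\ge f(z)-C\gamma$, with $C$ independent of $K$. Choose $K$ large, use Lemma 4(iii), and treat longer intervals by Lemma 5(c). Outside an event of probability $O(n^{-1})$ we obtain $M_n(x)\le f(x)-(a+1)\gamma$. Lemma 3 completes the proof. ∎

## §3. The Strong Uniform Rate of $e_n(x)$

For deterministic bandwidths $h_n$, Diehl and Stute [13] and Deheuvels and Einmahl [14] sharpened bounds such as Zheng's to exact laws. In these laws the uniform random error has order $(\log(1/h_n)/nh_n)^{1/2}$. For complete data, Einmahl and Mason [15] proved upper bounds of this type uniformly over a range of bandwidths. We shall see that a free choice of window replaces the logarithm in Zheng's rate by an iterated logarithm, and that no further gain is possible when there is a dominant mode.

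The lower bound does not follow from §2. Along a geometric sequence of sample sizes, the factor $1/\log n$ would use up the whole divergence in the Borel–Cantelli lemma. We therefore show that points of decrease become much more likely when the sample size may vary. Dalang and Mountford [16] found a related phenomenon for the Brownian sheet, which has points of increase along certain random curves.

Let $\lambda,w$ be as in the definition of a regular process. Take a Poisson process on $\mathbb R\times[0,2]$ with intensity $\lambda(v)\,dv\,dt$. Let $\xi_t$ be the centred weighted sum over the points that have arrived by time $t$.

**Lemma 8.** *Let $0<\eta\le1$. With probability at least $c_\eta/\log\log L$ there are $t\in[1,1+\eta]$ and $x\in[0,L]$ such that $\xi_t(I)\le\gamma|I|$ for all $I\ni x$.*

*Proof.* Let $E_{x,t}$ be the event $E_x$ for $\xi_t$, with $K=3$, and put

$$V=\int_1^{1+\eta}\!\!\int_0^L1_{E_{x,t}}\,dx\,dt.$$

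By Lemma 6(c), $EV\ge c\eta$. Let $x<y=x+d$ and $\tau=|t-t'|>0$. The bound (9) holds for $P(E_{x,t}\cap E_{y,t'})$, since its proof used only disjoint spatial intervals. We claim that, for $2\le d\le L$, also

$$P(E_{x,t}\cap E_{y,t'})\le\frac C{Ld}(\log L)^6\Big(\frac dL\Big)^{\sqrt\tau/6}.\tag{11}$$

Put $B=[x-d/2,y+d/2]$ and $b=C\sqrt d\log L$, with $C$ large. Use (6) with $\theta=\pm d^{-1/2}$ and Doob's inequality. Outside an event of probability $L^{-3}$, both $|\xi_t(I)|$ and $|\xi_{t'}(I)|$ are at most $b$ for all $I\subset B$. In that case $E_{x,t}\cap E_{y,t'}$ implies six independent events:

- The two arms of $\xi_t$ at $x$ and the two arms of $\xi_{t'}$ at $y$ are nonpositive up to length $d/2$. These four events have joint probability at most $Cd^{-2}$.
- At each of the two ends of $B$, the outward arms of both $\xi_t$ and $\xi_{t'}$ stay below $b$ up to length $L$.

Consider one end of $B$, and by symmetry suppose $t<t'$. The two outward arms are $\zeta$ and $\zeta+\zeta_1$, where $\zeta,\zeta_1$ are independent with intensities $t\lambda,\tau\lambda$. Apply Lemma 2 to each and integrate by parts against the monotone bounded weight. Outside an event of probability $L^{-3}$, they are within $C\log L$, on $[0,L]$, of

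$$\sqrt t\,W_1(S(v))\quad\text{and}\quad\sqrt\tau\,W_2(S(v)).$$

Here $W_1,W_2$ are independent Wiener processes, and $S(v)\ge v/\Lambda$ is the integral of $w^2\lambda$ along the arm. So the planar Brownian motion $(W_1,W_2)$ must stay, up to time $L/\Lambda$, in the wedge

$$\{\sqrt t\,u_1\le Cb,\quad \sqrt t\,u_1+\sqrt\tau\,u_2\le Cb\}.$$

The apex is within $Cb$ of the origin. The angle is $\alpha=\pi-\arctan\sqrt{\tau/t}$, so $1+\sqrt\tau/6\le\pi/\alpha\le4/3$.

Put $R=\sqrt L/\log L$. The motion stays within distance $R$ of the apex up to time $L/\Lambda$ with probability at most $C\exp(-c\log^2L)$. It reaches distance $R$ before leaving the wedge with probability at most $C(b/R)^{\pi/\alpha}$, as one sees by mapping the sector conformally onto a half-disc. Each of the two outer events therefore has probability at most

$$C(\log L)^3(d/L)^{1/2+\sqrt\tau/12}.$$

This proves (11), the terms $L^{-3}$ being absorbed.

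Now use (9) for $d<2$, and the smaller of (9) and (11) for $d=Le^{-u}\ge2$. Then

$$EV^2\le C+C\int_0^1\!\!\int_0^\infty\min\{1,(\log L)^6e^{-u\sqrt\tau/6}\}\,du\,d\tau\le C\log\log L\int_0^1\frac{d\tau}{\sqrt\tau}.$$

The lemma follows from $P(V>0)\ge(EV)^2/EV^2$. ∎

Put $r_n=(\log\log n/n)^{2/5}$. For a mode $z$ write

$$q=|f''(z)|,\qquad\sigma^2=f(z)/\bar G(z),\qquad\Gamma(z)=\Big(\frac{225}{128}\,\sigma^4q\Big)^{1/5}.$$

**Lemma 9.** *For every mode $z$,*

$$\limsup_{n\to\infty}r_n^{-1}\sup_{|x-z|\le\beta}e_n(x)\le\Gamma(z)\quad\text{a.s.}$$

*Proof.* Let $\phi\ge0$ be bounded and supported in $J_1$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Doob's inequality give

$$P\Big\{\max_{n\le N}\,n\!\int\phi\,d(F-\nu_n)\ge Ny\Big\}\le\exp\Big(-\frac{Ny^2}{2\int\phi^2f/\bar G}\Big).\tag{12}$$

Fix a small $\eta>0$ and put $N_k=\lfloor(1+\eta)^k\rfloor$. Consider $N_{k-1}<n\le N=N_k$, and put $b=r_N^{1/2}$. Then $Nb^5=\log\log N$, and for large $k$ we have $N/n\le1+2\eta\le2$.

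First take points away from $z$. Put $u_j=(3/2)^jAb$. For $j\ge1$ with $u_j\le4\beta$, apply (12) to the uniform density on $[z-u_j,z+u_j]$, with $y=cu_j^2/4$ and $c$ as in (5). The bound is

$$\exp(-c'Nu_j^5)=(\log N)^{-c'A^5(3/2)^{5j}}.$$

This is summable over $j$ and $k$ for a large constant $A$ that does not depend on $\eta$. By (5) and Lemma 4(ii), a.s. for large $n$ we have $M_n(x)>f(x)$ whenever $u_{j-1}\le|x-z|\le u_j$. Hence $e_n(x)=0$ for $Ab\le|x-z|\le\beta$.

For the remaining points, let $\varphi$ be the probability density proportional to $\min\{1-\eta^2,(1-v^2)_+\}$. This is Epanechnikov's kernel [17] with a flattened top. As $\eta\to0$,

$$k_2=\int v^2\varphi(v)\,dv\to\tfrac15,\qquad k_0=\int\varphi^2\to\tfrac35.$$

Fix $\omega>0$. For each $x'\in z+\eta\omega b\,\mathbb Z$ with $|x'-z|\le Ab$, put $\phi(v)=(\omega b)^{-1}\varphi((v-x')/\omega b)$. The number of these functions is bounded in $k$.

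Each $x$ with $|x-z|\le Ab$ is within $\eta\omega b$ of some $x'$. The corresponding $\phi$ is unimodal about $x$, so (3) applies. Since $|f'|\le CAb$ in this region,

$$\int\phi f\ge f(x)-\big(\tfrac12qk_2\omega^2+CA\eta\omega+o(1)\big)b^2,\qquad\int\phi^2f/\bar G\sim\frac{\sigma^2k_0}{\omega b}.$$

Take $y=b^2\{2(1+\eta)\sigma^2k_0/\omega\}^{1/2}$ in (12). The bound is $(\log N)^{-1-\eta+o(1)}$, which is summable over $k$. Apply Lemmas 3 and 4(ii), and let $\eta\to0$. The upper limit in the statement is then at most

$$\frac{q\omega^2}{10}+\Big(\frac{6\sigma^2}{5\omega}\Big)^{1/2}.$$

For $\omega^5=15\sigma^2/(2q^2)$ this equals $\Gamma(z)$. ∎

**Theorem 2.** *Assume (A). Then*

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{2/5}\sup_{x\in J}e_n(x)=\max_{z\ \rm dominant}\Big(\frac{225\,f(z)^2|f''(z)|}{128\,\bar G(z)^2}\Big)^{1/5}\quad\text{a.s.},$$

*where the maximum is $0$ if there is no dominant mode.*

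*Proof.* The upper bound follows from Lemmas 5(a), 5(b) and 9, since $\epsilon_n=o(r_n)$.

For the lower bound, let $z$ be dominant and $0<a<\Gamma(z)$. Put $\theta=(a/\Gamma(z))^{5/2}$, and choose $\eta\in(0,1)$ with $\theta(1+\eta)^3<1$. Let $m=m_k=\exp(k^{1+\eta})$, with $\gamma,\ell$ as in §2, and put

$$R_k=\ell\log m,\qquad U_k=[z-R_k,z+R_k].$$

Let $A_k$ be the event that there are $t\in[m,(1+\eta)m]$ and $x\in[z+\ell,z+2\ell]$ with

$$\mu_t(I)\le(f(z)-ar_m+\gamma)|I|\quad\text{whenever }x\in I\subset U_k.\tag{13}$$

We first estimate $P(A_k)$. On $U_k$ put $\psi=(f-f(z)+ar_m)_+$. Let $P'$ be the law under which the space-time process has intensity $(f-\psi)\bar G$ on $U_k\times[0,(1+\eta)m]$ and is unchanged elsewhere. Since $f-\psi\le f(z)-ar_m$ on $U_k$, Lemma 8 applied after rescaling gives

$$P'(A_k)\ge c/\log\log m.$$

Taylor's formula gives $\int\psi^2\sim\frac{16}{15}(ar_m)^2(2ar_m/q)^{1/2}$. Hence

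$$\frac m2\int\psi^2\bar G/f\sim\frac{8\sqrt2}{15}\,\frac{a^{5/2}}{\sigma^2\sqrt q}\log\log m=\theta\log\log m.$$

Put $p=1+\eta$ and $\rho=1-\psi/f$. The formula for Poisson likelihood ratios gives

$$\log E\Big(\frac{dP'}{dP}\Big)^p=(1+\eta)m\int\{\rho^p-1-p(\rho-1)\}f\bar G\sim(1+\eta)p(p-1)\theta\log\log m.$$

By Hölder's inequality,

$$P(A_k)\ge P'(A_k)^{p/(p-1)}\Big\{E\Big(\frac{dP'}{dP}\Big)^p\Big\}^{-1/(p-1)}\ge k^{-\theta(1+\eta)^3+o(1)}.$$

So $\sum_kP(A_k)=\infty$.

To obtain independence, define $A_k'$ as $A_k$, but replace the points with location in $U_{k+1}$ by those of an independent copy of the process. Use a new copy for each $k$. Then $P(A_k')=P(A_k)$. For large $k$ the sets $U_k\setminus U_{k+1}$ are disjoint, so the $A'_k$ are independent. Hence a.s. infinitely many $A_k'$ occur.

We have $R_{k+1}/\ell\le(k+1)^{1+\eta}\exp(-k^\eta/5)$. The replacement can therefore affect an interval in (13) only if $|I|\ge\ell/2$. By Lemma 4(iv), applied to the process and to its copy, a.s. for large $k$ it changes $\mu_t(I)$ by at most

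$$C\epsilon_m R_{k+1}^{1/2}=o(\gamma\ell).$$

Thus, for infinitely many $k$, (13) holds for the original process with $2\gamma$ in place of $\gamma$.

For such $k,t,x$, take $n=\Pi(t)$. A.s. $n/t=1+O(\epsilon_m)$, so Lemma 4(ii) gives

$$\hat F(I)/|I|\le f(z)-ar_m+C\gamma\qquad(x\in I\subset U_k).$$

Any other $I\ni x$ has $|I|\ge R_k/2$. If $|I|\le\beta$, then (4) and Lemma 4(iv) give

$$\hat F(I)/|I|\le f(z)-cR_k^2+C\epsilon_mR_k^{-1/2}\le f(z)-c\gamma\log^2m\le f(z)-ar_m$$

for large $k$. Longer intervals are covered by Lemma 5(c). Since $f(x)\ge f(z)-C\gamma$ and $\gamma=o(r_m)$, Lemma 3 yields

$$e_n(x)\ge(a-o(1))r_m\ge(a-o(1))r_n.$$

Letting $a\uparrow\Gamma(z)$ finishes the proof. ∎

The windows in (2) depend on $f$. Under slightly more smoothness, the same limit is attained without knowing $f$.

**Corollary.** *Assume (A), and suppose that $f''$ is Hölder continuous of some order near $J$. There are windows $s_n(x)\le x\le t_n(x)$, computed from the data alone, such that*

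$$\sup_{x\in J}|D_n(s_n(x),t_n(x))-f(x)|=\sup_{x\in J}e_n(x)+o(n^{-2/5})\quad\text{a.s.}$$

*This uniform error has the upper limit given in Theorem 2, and it is $o(n^{-2/5})$ in probability.*

*Proof.* Put $h=n^{-1/5}\log^3n$ and

$$p_n(x)=\tfrac43D_n(x-h/2,x+h/2)-\tfrac13D_n(x-h,x+h).$$

Let $\alpha$ be the Hölder order. Taylor's formula and Lemma 4(iv) give

$$\sup_J|p_n-f|=O(h^{2+\alpha}+\epsilon_nh^{-1/2})=o(n^{-2/5})\quad\text{a.s.}$$

At each $x$, choose a window containing $x$ that minimizes $|D_n(s,t)-p_n(x)|$ to within $1/n$. Its error lies between $e_n(x)$ and $e_n(x)+2|p_n(x)-f(x)|+1/n$. The last assertions follow from Theorems 1 and 2. ∎

**Remark.** Suppose that $f$ is nondecreasing to the left of $J$ and that $f'>0$ at the left endpoint $x_0$ of $J$. Then both theorems remain true with $J$ extended to $-\infty$, which is the range considered in [2]. Indeed, for a fixed $x_1$ slightly larger than $x_0$,

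$$F[x,x_1]-f(x)(x_1-x)\ge c\quad\text{for all }x\le x_0 .$$

By Lemmas 3 and 4(i), w.o.p. $f(x)$ is reproduced at all such $x$ with $f(x)>0$. Where $f(x)=0$, a short window containing no atom of $\hat F$ reproduces it.
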